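# Competitive Algorithms for Online $D$-optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stream-based active learning, candidate experiments appear one at a time, and each must be run at once or lost. We study this problem for linear regression under the $D$-optimality criterion. Arbitrary vectors in $\mathbb R^d$ arrive in random order, at most $k$ may be accepted, and the result is compared with the best design in hindsight. We show that the problem has a sharp threshold at $k=d\ln d$, whatever the length of the stream and the conditioning of the vectors. Let $k\sim\kappa d\ln d$ with $d\to\infty$. If $\kappa<1$, the optimal competitive ratio is $\exp(-d^{1-\kappa+o(1)})$. If $\kappa>1$, a polynomial-time algorithm attains $e^{-1/e}(1-1/\kappa)-o(1)$, and no algorithm exceeds $\min\{1-1/\kappa,7/8\}+o(1)$.

## 1. Introduction

Consider a linear model with unknown parameter $\beta\in\mathbb R^d$. Experiment $j\in[n]$ is described by a vector $v_j\in\mathbb R^d$ and returns $v_j^\top\beta$ plus independent standard Gaussian noise. After running a set $S$ of experiments, the least squares estimator has covariance $M(S)^{-1}$, where $M(S)=\sum_{j\in S}v_jv_j^\top$. Given a budget $k\ge d$, a $D$-optimal design attains
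$$w^*=\max\{\det M(S)^{1/d}: |S|\le k\}.\tag{1}$$
The *efficiency* of $S$ is $\operatorname{eff}(S)=\det M(S)^{1/d}/w^*$.

If all the vectors are available in advance, constant efficiency is achievable in polynomial time for every $k\ge d$ [14, 18]. A streaming learner must instead decide on each experiment before seeing the next. How large a budget does it need for constant efficiency, if nothing is assumed about the vectors?

We assume random arrival order, which covers i.i.d. streams from any distribution. For $d=1$ this is the multiple-choice secretary problem [12]. In higher dimensions, missing one vector can ruin the determinant, and the value of a vector depends on those still to come. To our knowledge, it was open whether any budget depending only on $d$ gives a competitive ratio bounded below by an absolute constant. We show that a budget of about $d\ln d$ is necessary and sufficient.

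Section 2 gives the model, the earlier work and the results. Section 3 analyzes a threshold algorithm, and Section 4 improves its ratio when $k/d$ is large. Section 5 proves the impossibility results, and Section 6 concludes.

*Notation.* For $A\succeq0$, the *leverage* and the *gain* of $v$ are
$$\ell(v|A)=\inf\{\theta\ge0: vv^\top\preceq\theta A\},\qquad g(v|A)=\ln(1+\ell(v|A)).$$
Both are non-increasing in $A$, and both are infinite outside the range of $A$. For $A\succ0$ we have $g(v|A)=\ln\det(A+vv^\top)-\ln\det A$ and $\ell(v|A+vv^\top)=1-e^{-g(v|A)}$. Consequently,
$$\ln\det(A+M(T))-\ln\det A\le\sum_{j\in T}g(v_j|A).\tag{2}$$
If $M(T)\preceq A$, then $\sum_{j\in T}\ell(v_j|A)\le d$. We write $M(x)=\sum_jx_jv_jv_j^\top$ for a weight vector $x$, and $A^\dagger$ for the pseudoinverse. Constants hidden in $O(\cdot)$ are absolute.

## 2. Model Formulation, Related Literature and Contributions

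### 2.1. Model Formulation

An adversary fixes $n\ge k$ vectors spanning $\mathbb R^d$, and they are revealed in uniformly random order. The algorithm knows $n,d,k$ and irrevocably accepts or rejects each vector, accepting at most $k$. It is *$\alpha$-competitive* if $\mathbb E[\operatorname{eff}(S)]\ge\alpha$ on every instance. Let $\rho(d,k)$ be the supremum of the achievable ratios, with no restriction on computation. Fix an optimal set $S^*$ of size $k$ in (1).

We use three conventions.

- The algorithm draws $n$ uniform numbers and assigns them to the arrivals in increasing order. Thus the vectors have independent uniform arrival times $t_j\in[0,1]$.
- Ties are broken by independent random keys, on which we condition. An offline computation on a set therefore does not depend on its arrival order.
- Our algorithms stop after $k$ acceptances. We analyze the runs without this cap and give no credit to a run that exceeds it.

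Running times count arithmetic operations. We need two standard consequences of random order. The first is the sampling lemma of Clarkson [6] and Gärtner and Welzl [9]. In both lemmas, $J$ is a finite set with independent uniform times, and $J_s=\{j\in J:t_j\le s\}$.

**Lemma 1.** *Suppose $C$ maps each $U\subseteq J$ to a subset of $U$ of size at most $r$. The expected number of $j$ with $t_j\in(a,b]$ and $j\in C(J_a\cup\{j\})$ is at most $r(b-a)/a$.*

*Proof.* The event $j\in C(J_a\cup\{j\})$ is independent of $t_j$. Hence the expectation equals $\frac{b-a}{a}\mathbb E|C(J_a)|$. ∎

**Lemma 2.** *Suppose the arrival of $j$ at time $s$ produces a bounded random vector $\xi_j$ in a Euclidean space, drawn afresh from a law depending only on $(j,J_s,s)$. Let $m_j(s)$ and $w_j(s)$ be the mean and the mean squared norm of this law. Then*
$$\sum_j\xi_j-\int_0^1\sum_{j\in J_s}m_j(s)\,\frac{ds}{s}$$
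*has mean zero and mean squared norm $\mathbb E\int_0^1\sum_{j\in J_s}w_j(s)\,\frac{ds}s$.*

*Proof.* When time is read backwards, each member of $J_s$ leaves at rate $1/s$. The displayed quantity is the final value of the compensated jump martingale. Its second moment is its expected predictable quadratic variation. ∎

### 2.2. Related Literature

For the offline problem, Nikolov [14] obtained efficiency $1/e$ when $k=d$, and Singh and Xie [18] obtained it for all $k\ge d$. Madan et al. [13] showed that local search achieves $1-\epsilon$ with a budget of order $d/\epsilon$.

Online selection of experiments has mostly been studied under distributional assumptions. Pronzato and Wang [15] keep a fixed fraction of an i.i.d. stream and prove asymptotic optimality for a fixed regular distribution. Riquelme et al. [16] analyze a thresholding rule for sub-Gaussian covariates. The recent preprint [20] has a title close to ours. As far as we can tell, it concerns online updates of continuous design weights, rather than irrevocable selection.

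For $d=1$, Kleinberg [12] achieved ratio $1-O(1/\sqrt k)$. Submodular secretary algorithms [4] apply to $\ln\det(I+M(S))$, but a constant fraction of this logarithm gives no lower bound on efficiency. Random-order convex programming [1] requires bounded inputs and a Lipschitz objective.

Online row sampling [7, 10] and online geometric coresets [19] select vectors by their leverage, as our first algorithm does. The number of rows they keep grows with $\log n$ or with the logarithm of a condition number. Bhaskara et al. [5] study online determinant maximization when accepted vectors may later be replaced.

### 2.3. Contributions

1. We give a polynomial-time threshold algorithm with ratio $\Omega(1-d\ln d/k)$ whenever $k\ge d\ln d+Cd\ln\ln(3d)$, for an absolute constant $C$ (Theorem 1).
2. We combine it with randomized rounding to obtain ratio $e^{-1/e}(1-d\ln d/k)-o(1)$ as $k/d\to\infty$. Here $e^{-1/e}>0.69$ (Theorem 2).
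3. We prove that the threshold $d\ln d$ and the factor $1-d\ln d/k$ are both asymptotically unavoidable. We also show that the ratio stays bounded away from one as $k\to\infty$ for every $d\ge2$, in contrast with $d=1$ (Theorem 3).

## 3. Competitive Algorithm for the Online $D$-optimal Design Problem

This section describes the threshold algorithm, bounds the value of the vectors it rejects, and then counts the vectors it accepts.

### 3.1. Threshold Algorithm and Its Implementation

The algorithm accepts a vector when its gain exceeds a price that falls over time. A short initial sample sets the scale through a small ridge matrix.

A *$c$-barycentric spanner* of a finite set of vectors is a subset of at most $d$ of them that represents each one with coefficients in $[-c,c]$. A basis of maximum volume is a $1$-barycentric spanner. A $2$-barycentric spanner can be computed in polynomial time [2].

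**Algorithm 1** (parameters $\lambda\in(0,1]$ and $\tau\in[\lambda/(2d),1/2]$).

1. Set $\lambda_i=2^i\lambda$. Let $h$ be the least integer with $\Lambda:=e^{\lambda_h}\ge16d^4/\lambda$. Set $q_i=4^{-i}$ for $0\le i\le h$, and $q_{h+1}=\min\{\tau,4^{-h-1}\}$.
2. Reject all vectors up to time $q_{h+1}$. Compute a $2$-barycentric spanner $B_0$ of them. Set $R=8d\Lambda^{-2}M(B_0)$ and $S=\emptyset$.
3. For $i=h,\dots,0$, during the phase $(q_{i+1},q_i]$, add an arriving $j$ to $S$ if and only if $g(v_j\,|\,R+M(S))>\lambda_i$.

Define the price $p(t)=\lambda_i$ in phase $i$, and $p(t)=2\lambda_h$ on $[0,q_{h+1}]$. It is non-increasing and satisfies
$$p(t)\le\frac{\lambda}{\sqrt t},\qquad \frac1{q_{i+1}}\int_0^{q_{i+1}}p(t)\,dt\le4\lambda_i\quad(0\le i\le h).\tag{3}$$
A vector rejected in Step 2 satisfies $vv^\top\preceq4dM(B_0)=\Lambda^2R/2$, so its gain is at most $2\lambda_h$. Thus, at every moment after Step 2,
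$$g(v_j\,|\,R+M(S))\le p(t_j)\quad\text{for every }j\text{ rejected so far}.\tag{4}$$

### 3.2. Value of the Rejected Vectors

Fix a maximum-volume basis $B^*$ of the entire instance. Let $\mathcal E$ be the event that all its members arrive after $q_{h+1}$. Then $\mathbb P[\mathcal E]\ge(1-\tau)^d$. On this event the ridge is negligible at the end of the run.

**Lemma 3.** *On $\mathcal E$, the output $S$ satisfies, for all $S'\supseteq S$ and all $T\subseteq[n]$,*
$$\ln\det M(S'\cup T)\le\ln\det M(S')+d\lambda+\sum_{j\in T}p(t_j).$$

*Proof.* Let $A=R+M(S')$. Each member of $B^*$ was either accepted, or rejected at a price of at most $\lambda_h$. Its leverage with respect to $A$ is therefore at most $\Lambda$. Hence $M(B^*)\preceq d\Lambda A$, and in particular $A\succ0$.

Every vector of the instance satisfies $vv^\top\preceq dM(B^*)$. So $M(B_0)\preceq d^3\Lambda A$, which gives $R\preceq\lambda A/2$. It follows that $M(S')\succeq(1-\lambda/2)A$ and $\ln\det A\le\ln\det M(S')+d\lambda$. Now apply (2) and (4) to $T\setminus S'$. ∎

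We will take $T$ to be a small subset of $S^*$. The next lemma is the uniform case of the argument by joint inclusion probabilities in [14, 18].

**Lemma 4.** *For every integer $k'\in[d,k]$, some $T\subseteq S^*$ of size $k'$ has $\operatorname{eff}(T)\ge k'/(ek)$.*

*Proof.* See Appendix A.1. ∎

### 3.3. Analysis of the Number of Acceptances

The main step is a bound with leading constant one and no dependence on $n$.

**Proposition 1.** *For an absolute constant $C_1\ge1$, Algorithm 1 satisfies*
$$\mathbb E\Big[\big(|S|-d\ln(1/\tau)\big)_+\,\Big|\,\mathcal E\Big]\le C_1d\,\big(1/\lambda+\ln\ln(3d)\big).$$

*Proof.* Condition on the arrival times of $B^*$. The other times remain independent and uniform.

For the analysis, add $\eta I$ to $R$. Gains increase to their original values as $\eta\downarrow0$, acceptance is a strict inequality, and only finitely many comparisons can occur over all runs. So a sufficiently small $\eta>0$ changes no decision.

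Fix a phase $(a,b]=(q_{i+1},q_i]$. Write $\mu=\lambda_i$ and $L=\ln(b/a)$, and let $N$ be the number of acceptances in the phase.

(i) *A reference set.* For $U\subseteq[n]\setminus B^*$, let $C(U)$ maximize
$$\ln\det(\eta I+M(T))-\mu|T|/2\quad\text{over }T\subseteq U.$$
Deleting a member cannot improve this objective. Each member thus has leverage at least $1-e^{-\mu/2}$ with respect to $\eta I+M(C(U))$. Therefore
$$|C(U)|\le \frac d{1-e^{-\mu/2}}\le r:=d+\frac{2d}\mu.$$

Now let $U$ consist of the indices outside $B^*$ that arrive by time $a$. Call a later index $j\notin B^*$ a *violator* if $j\in C(U\cup\{j\})$, and *ordinary* otherwise. An ordinary index does not improve the optimum, so
$$g(v_j\,|\,\eta I+M(C(U)))\le\mu/2.\tag{5}$$

Let $A_0$ be the algorithm's matrix at time $a$. Obtain $G_0$ from $A_0$ by adding the outer products of the unaccepted members of $C(U)$, and put $\Psi=\ln\det G_0-\ln\det A_0$. By (2) and (4), $\Psi\le\sum_{j\in C(U)}p(t_j)$. Given $U$, these times are uniform on $[0,a]$. Hence (3) gives $\mathbb E\Psi\le4\mu r$.

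(ii) *Ordinary acceptances.* Suppose $N_o$ ordinary vectors are accepted in the phase. Adding only these to $A_0$ raises the log-determinant by at least $\mu N_o$, since omitting the other accepted vectors only increases gains. By (5), adding them to $G_0$ raises it by at most $\mu N_o/2$. As $G_0\succeq A_0$, we obtain $\mu N_o/2\le\Psi$.

(iii) *All acceptances.* Alongside the algorithm's matrix $A$, maintain a matrix $G$ that starts at $G_0$ and receives every accepted vector and every violator, once each. Let $D$ be the set it receives during the phase. Always $G\succeq A$.

Let $\alpha_j$ and $\gamma_j$ be the gains of $v_j$ on arrival with respect to $A$ and $G$, so that $\gamma_j\le\alpha_j$. Comparing the determinants at time $b$ gives
$$\sum_{j\text{ accepted}}\alpha_j\le\Psi+\sum_{j\in D}\gamma_j.$$
An accepted $j$ satisfies $\mu\le\alpha_j-\gamma_j+\min\{\gamma_j,\mu\}$. A rejected $j$ satisfies $\gamma_j=\min\{\gamma_j,\mu\}$. Summing,
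$$\mu N\le\Psi+\sum_{j\in D}\min\{\gamma_j,\mu\}.\tag{6}$$
By (5) and (ii), the ordinary vectors contribute at most $\Psi$ to this sum.

(iv) *Violators.* Let $N_v$ count the violators arriving in $(a,2a]$. Lemma 1 gives $\mathbb EN_v\le r$.

For a violator $j$ arriving in $(2a,b]$, let $\xi_j$ be its leverage with respect to $\eta I$ plus the outer products of all violators arriving in $(a,t_j]$. Then $\gamma_j\le-\ln(1-\xi_j)$. By convexity of $-\ln(1-x)$,
$$\min\{\gamma_j,\mu\}\le\frac{\mu\,\xi_j}{1-e^{-\mu}}.$$
Given $U$, the violators form a fixed set with independent uniform times on $(a,1]$. At any time, the leverages of those present lie in $[0,1]$ and sum to at most $d$. Also $\int_{2a}^b dt/(t-a)\le L$. After rescaling time, Lemma 2 shows that $Z=\sum_j\xi_j$ satisfies
$$\mathbb EZ\le dL,\qquad\mathbb E(Z-dL)_+\le\sqrt{dL}.$$

(v) *Summation.* Let $N_*$ count the members of $B^*$ in the phase. Inequality (6) now gives
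$$N\le\frac{2\Psi}\mu+N_*+N_v+Z+\frac Z{e^\mu-1}.$$
Consequently,
$$\mathbb E(N-dL)_+\le9r+N_*+\sqrt{dL}+\frac{dL}{e^\mu-1}.$$
For $i<h$ we have $L=\ln4$, so the right side is $O(d+d/\lambda_i)$. For $i=h$ we have $L\le2d/\lambda\le e^\mu-1$, so it is $O(d/\lambda)$.

The values of $L$ sum to $\ln(1/q_{h+1})\le\ln(1/\tau)+(h+1)\ln4$. Finally, $\sum_i1/\lambda_i\le2/\lambda$ and $h=O(1/\lambda+\ln\ln(3d))$. Adding the bounds over the phases proves the proposition. ∎

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\tau\in[1/(2d),1/2]$, and suppose*
$$K:=k-d\ln(1/\tau)\ge Cd\ln\ln(3d).$$
*Then, with probability at least $(1-\tau)^d/2$, Algorithm 1 with $\lambda=8C_1d/K$ accepts at most $k$ vectors and has efficiency at least $cK/k$. In particular, for $\tau=1/(2d)$ its competitive ratio is at least $\frac c4\big(1-\frac{d\ln(2d)}k\big)$.*

*Proof.* For $C$ large enough, $\lambda\le1$ and the bound in Proposition 1 is at most $K/4$. By Markov's inequality, $\mathbb P[|S|>k\mid\mathcal E]\le1/4$.

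Take $T$ from Lemma 4 with $k'=\lceil d/\lambda\rceil\in[d,k]$. Conditioning on $\mathcal E$ only delays arrivals, so (3) gives
$$\mathbb E\Big[\sum_{j\in T}p(t_j)\,\Big|\,\mathcal E\Big]\le2\lambda k'\le4d.$$
This sum exceeds $16d$ with conditional probability at most $1/4$. When neither bad event occurs, Lemma 3 yields
$$\operatorname{eff}(S)\ge e^{-17}\operatorname{eff}(T)\ge \frac{e^{-18}K}{8C_1k}.\qquad∎$$

## 4. Improving the Competitive Ratio in the Asymptotic Regime

We now spend only $d\ln d+o(k)$ acceptances on Algorithm 1. The remaining budget goes to vectors of small leverage. For these we repeatedly solve a scaled relaxation and round the coordinate of the newest arrival, a method due to Kesselheim et al. [11].

### 4.1. Rounding Algorithm

Vectors of small leverage are identified by a greedy set. Given $U$ and an integer $r\ge d$, construct $\Gamma(U)\subseteq U$ as follows. First choose a basis of the span of $U$, each time taking the vector farthest from the span of those already chosen. Then repeatedly add an unchosen vector of largest gain. Stop when $r$ vectors have been chosen or $U$ is exhausted.

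The following estimate is in the spirit of the greedy analysis in [13].

**Lemma 5.** *If $r\ge4d(1+\ln\ln(3d))$, then every $j\in U\setminus\Gamma(U)$ satisfies*
$$g(v_j\,|\,M(\Gamma(U)))\le\frac{2d}r\big(1+\ln(1+2r/d)\big).$$

*Proof.* See Appendix A.2. ∎

Set
$$\epsilon=(d/k)^{1/28},\quad\delta=\epsilon^6,\quad r=\lceil\delta^2k\rceil,\quad\lambda=\frac d{\epsilon^2k},\quad k_1=k-d\ln d-2\epsilon k.$$
We may assume that $k_1>0$ and that $\epsilon$ is below a small absolute constant, since Theorem 2 is otherwise trivial. In particular, $\ln\ln(3d)=O(\ln(1/\epsilon))$.

**Algorithm 2.** Accept a vector if it is placed in $S_1$ or $S_2$.

1. Throughout the stream, run Algorithm 1 with parameters $\lambda$ and $\tau=\lambda/(2d)$. It maintains its own set $S_1$.
2. Let $U_0$ be the set of arrivals up to time $\delta$. Put $\Gamma=\Gamma(U_0)$ and $P=M(\Gamma)$. Call $j\notin U_0$ *light* if $j\notin\Gamma(U_0\cup\{j\})$.
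3. Rescale time by $s=(t-\delta)/(1-\delta)$. Let $J$ be the set of light indices, and $J_s$ those that have arrived by $s$. Let $x^s$ solve
$$\max\Big\{\ln\det\big(P+M(x)/s\big):\ x\in[0,1]^{J_s},\ \textstyle\sum_jx_j\le sk_1\Big\},\tag{7}$$
where the determinant is taken on the range of $P$. If a light $j$ arrives at time $s$, place it in $S_2$ with probability $x^s_j$.

For a light $j$, the greedy runs on $U_0$ and $U_0\cup\{j\}$ coincide. Since $r=\lceil d\epsilon^{-16}\rceil$, Lemma 5 gives
$$\ell(v_j|P)\le\epsilon^{15}\quad(j\in J).\tag{8}$$
In particular, light vectors lie in the range of $P$.

### 4.2. Analysis of Algorithm 2

Program (7) ignores the later vectors that are not light. The next inequality bounds the resulting loss. A scalar version underlies the factor $e^{1/e}$ for Nash social welfare [3].

**Lemma 6.** *Let $X,Y,H\succeq0$, with the range of $X$ contained in that of $Y$ and $X+H\succ0$. Then*
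$$\ln\det(X+H)\le\ln\det(Y+H)+\operatorname{tr}(Y^\dagger X)/e.$$

*Proof.* See Appendix A.3. ∎

**Theorem 2.** *Algorithm 2 has competitive ratio at least*
$$e^{-1/e}\Big(1-\frac{d\ln d}k\Big)-O\big((d/k)^{1/28}\big).$$

*Proof.* Given $U_0$, the set $J$ is fixed and its rescaled times are independent and uniform. For a symmetric matrix $Z$ supported on the range of $P$, write $\|Z\|=\|P^{\dagger/2}ZP^{\dagger/2}\|_F$. Whenever $W\succeq P$,
$$|\operatorname{tr}(W^\dagger Z)|\le\sqrt d\,\|Z\|.\tag{9}$$

(i) *Budget.* We have $\mathbb P[\mathcal E]\ge1-\lambda/2$. Proposition 1 gives $\mathbb E[(|S_1|-d\ln d)_+\mid\mathcal E]=O(\epsilon^2k)$. Lemma 2 and Chebyshev's inequality give $\mathbb P[|S_2|>k_1+\epsilon k]\le1/(\epsilon^2k)$. Hence
$$\mathcal G=\mathcal E\cap\{|S_1|+|S_2|\le k\}$$
has probability $1-O(\epsilon)$.

(ii) *Rounding error.* Put
$$Y_s=P+M(x^s)/s,\qquad\bar Y=\int_0^1Y_s\,ds,\qquad Y=P+M(S_2).$$
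By Lemma 2 and (8), $\mathbb E\|Y-\bar Y\|^2\le k\epsilon^{30}=\epsilon^2d$.

(iii) *Comparison with the optimum.* Let $y=k_1/k$, and define
$$X=P+yM(S^*\cap J),\qquad X_s=P+\frac ysM(S^*\cap J_s).$$
First-order optimality in (7) gives
$$\operatorname{tr}\big(Y_s^\dagger(P+M(z)/s)\big)\le d\quad\text{for every feasible }z.\tag{10}$$
Let $\nu_s=\max\{1,|S^*\cap J_s|/(sk)\}$. The vector equal to $y/\nu_s$ on $S^*\cap J_s$ and zero elsewhere is feasible. Thus $\operatorname{tr}(Y_s^\dagger X_s)\le d\nu_s$.

Independence of the arrival times gives $\mathbb E\nu_s\le1+(sk)^{-1/2}$ and $\mathbb E\|X_s-X\|^2\le\epsilon^2d/s$. Using (9) and integrating over $s$,
$$\mathbb E\int_0^1\operatorname{tr}(Y_s^\dagger X)\,ds\le d+\frac{2d}{\sqrt k}+2\epsilon d=d+O(\epsilon d).\tag{11}$$

Let $T=\Gamma\cup(S^*\setminus J)$ and $H=M(T\setminus\Gamma)$. Then $yM(S^*)\preceq X+H$ and $Y+H=M(S_2\cup T)$. Both $X+H$ and $Y+H$ are positive definite.

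Apply Lemma 6 to each $Y_s$ and integrate. By concavity of $\ln\det$ and (9),
$$\int_0^1\ln\det(Y_s+H)\,ds\le\ln\det(\bar Y+H)\le\ln\det(Y+H)+\sqrt d\,\|Y-\bar Y\|.$$
Therefore
$$\ln\det(yM(S^*))\le\ln\det M(S_2\cup T)+\sqrt d\,\|Y-\bar Y\|+\frac1e\int_0^1\operatorname{tr}(Y_s^\dagger X)\,ds.\tag{12}$$

(iv) *Removing $T$.* The set $T$ is covered by $\Gamma$, by $S^*\cap U_0$, and by the later indices that are not light. By Lemma 1, the last group has expected size at most $r/\delta$. Given $U_0$, inequality (3) bounds the expected price of a member of $U_0$ by $2\lambda/\sqrt\delta$, and that of any other index by $2\lambda$. Hence
$$\mathbb E\sum_{j\in T}p(t_j)\le(r+\delta k)\frac{2\lambda}{\sqrt\delta}+\frac{2\lambda r}\delta=O(k\lambda\sqrt\delta)=O(\epsilon d).$$

Let $\Delta\ge0$ be the sum of $d\lambda+\sum_{j\in T}p(t_j)$ and the last two terms of (12). We have shown that $\mathbb E\Delta\le d/e+O(\epsilon d)$. On $\mathcal G$, inequality (12) and Lemma 3 with $S'=S_1\cup S_2$ give $\operatorname{eff}(S_1\cup S_2)\ge ye^{-\Delta/d}$. By Jensen's inequality, the competitive ratio is at least
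$$y\big(e^{-\mathbb E\Delta/d}-\mathbb P[\mathcal G^c]\big)\ge e^{-1/e}\Big(1-\frac{d\ln d}k\Big)-O(\epsilon).\qquad∎$$

It suffices to solve (7) to additive accuracy $\epsilon^2/8$. Indeed, by first-order optimality, the eigenvalues $\sigma_i$ of the approximate matrix relative to the optimal one satisfy $\sum_i(\sigma_i-1-\ln\sigma_i)\le\epsilon^2/8$. Each is then at least $1-\epsilon/2$, so (10) holds with $(1+\epsilon)d$. Thus Algorithm 2 runs in polynomial time.

## 5. Upper Bounds on the Competitive Ratio

The hard instances place a separate best-choice problem on each coordinate axis. To prevent the algorithm from exploiting numerical values, we use the Pareto–uniform construction from the secretary literature [8, 17].

Fix integers $m\ge2$ and $b\ge0$, a probability $\gamma\in(0,1]$, and $Q>1$. If $b=0$, take $\gamma=1$. Generate each axis $c\in[d]$ independently.

- Draw $\Theta_c$ with density $\theta^{-2}$ on $[1,\infty)$. Given $\Theta_c$, draw $u_{c,2},\dots,u_{c,m}$ independently and uniformly from $[0,\Theta_c]$. The *base vectors* are $Q^{u_{c,i}}e_c$ for $2\le i\le m$.
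- With probability $\gamma$, call the axis *steep* and add $b$ zero vectors. Otherwise call it *flat* and add $b$ copies of its longest base vector. In both cases these $b$ vectors are its *extras*.

We tell the algorithm the *pattern* in advance. This specifies, for each position in the stream, its axis and whether it holds an extra. By exchangeability, we may index the base vectors of each axis in arrival order.

Put $u_{c,1}=1$, and call $i\ge2$ a *record* if $u_{c,i}>\max_{l<i}u_{c,l}$. Given the values before index $i$, the density of $\Theta_c$ is proportional to $\theta^{-i}$ above their maximum. So $i$ is a record with conditional probability exactly $1/i$.

Call a base vector *early* if it precedes every extra of its axis, and let the early indices of axis $c$ be $2,\dots,m_c$. Let $N$ count the accepted early records. Let $\mathcal F$ be the event that some rejected early record is the last record of a steep axis.

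**Lemma 7.** *For every online algorithm, every $s\in(0,1)$ and every $w\ge0$,*
$$\mathbb P[\mathcal F^c,\ N\le w\mid\text{pattern}]\le(1-s)^{-w}\exp\Big(-\sum_{c=1}^d\sum_{i=2}^{m_c}\min\{s/i,\gamma/m\}\Big).$$

*Proof.* See Appendix A.4. ∎

**Theorem 3.** *The following bounds hold.*

1. *For all $k\ge d$, $\ \rho(d,k)\le\exp(-\tfrac23de^{-k/d})$.*
2. *If $d\to\infty$ and $k/(d\ln d)\to\kappa\in[1,\infty)$, then $\rho(d,k)\le1-1/\kappa+o(1)$.*
3. *For all $k\ge d\ge2$, $\ \rho(d,k)\le1-\lfloor d/2\rfloor/(4d)+d/k$.*

*Proof.* It suffices to bound the expected efficiency on a random instance. In the construction above, let $n_c(S)$ count the longest vectors of axis $c$ that belong to $S$. As $Q\to\infty$, almost surely and simultaneously for all $S$,
$$\operatorname{eff}(S)^d\longrightarrow\frac{\prod_cn_c(S)}{\max_{|S'|\le k}\prod_cn_c(S')}.$$
By bounded convergence we may use this limiting efficiency, which is zero on $\mathcal F$. We then let $m\to\infty$.

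(1) Take $\gamma=1$, $b=0$, $w=k$ and $s=e^{-k/d}$. Each inner sum in Lemma 7 tends to $s+s\ln(1/s)=s+sk/d$. The logarithm of the bound therefore tends to
$$k\big(-\ln(1-s)-s\big)-ds\le\frac{ks^2}{2(1-s)}-ds\le-\frac23ds.$$
The last step uses $x/(2(e^x-1))<1/3$ for $x=k/d\ge1$.

(2) Fix $\zeta\in(0,1)$. Take $\gamma=1/\ln d$, $b=\lceil2k/d\rceil$, $s=1/d$ and $w=(1-\zeta)d\ln d$.

As $m\to\infty$, the ratios $m_c/m$ converge jointly in distribution to variables $\tau_c$, each the minimum of $b$ independent uniforms. The inner sum for axis $c$ tends to
$$\int_0^{\tau_c}\min\{s/t,\gamma\}\,dt\ge s\ln(\gamma\tau_c/s).$$
Since $\mathbb E\ln(1/\tau_c)\le1+\ln b$, Markov's inequality gives $\frac1d\sum_c\ln(1/\tau_c)\le\sqrt{\ln d}$ with probability $1-o(1)$. In that case the bound of Lemma 7 is at most $d^{-\zeta+o(1)}$.

So with probability $1-o(1)$, either the efficiency is zero or $N>w$. At most $d$ records are longest vectors, so $N>w$ implies $\sum_cn_c(S)\le k-w+d$.

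The number $d_f$ of flat axes is $(1-o(1))d$ with probability $1-o(1)$. The optimum can take one longest vector on every axis and $\lfloor(k-d)/d_f\rfloor\le b$ more on every flat axis. By the AM–GM inequality, the efficiency is at most
$$\Big(\frac{k-w+d}{k-d}\Big)^{d_f/d}=1-\frac{1-\zeta}\kappa+o(1).$$
Now let $\zeta\downarrow0$.

(3) We use a different instance. Put $a=\lfloor d/2\rfloor$ and $b=\lfloor(k-a)/(d-a)\rfloor\ge k/(2d)$. Include $b$ copies of each $e_c$. Form $a$ disjoint pairs of axes. In each pair, choose one axis $c$ uniformly and add a long vector $Qe_c$. Pad with zero vectors if needed.

Call the copies on the other $d-a$ axes *useful*, and let $u$ be the number of useful copies accepted. As $Q\to\infty$, the efficiency is zero unless all long vectors are accepted. If they are, it is at most
$$\Big(\frac u{(d-a)b}\Big)^{(d-a)/d}\le1-\frac{(d-a)b-u}{db}.$$

A *mistake* is the rejection of a useful copy or the acceptance of any other copy. Let $Z\le db$ count the mistakes. In expectation, $ab$ copies precede the long vector of their pair, and each such copy is useful with conditional probability $1/2$. Hence $\mathbb EZ\ge ab/2$.

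Suppose all long vectors are accepted. Exactly $(d-a)b-u$ useful copies are rejected. At most $k-a-u\le(d-a)b-u+d$ other copies are accepted. Thus $(d-a)b-u\ge(Z-d)/2$, and the efficiency is at most $1-(Z-d)/(2db)$. This bound is nonnegative, so it also holds when a long vector is missed. Taking expectations finishes the proof. ∎

**Corollary 1.** *Let $d\to\infty$ and $k/(d\ln d)\to\kappa\in(0,\infty)$. If $\kappa<1$, then*
$$\rho(d,k)=\exp\big(-d^{1-\kappa+o(1)}\big).$$
*If $\kappa\ge1$, then*
$$e^{-1/e}(1-1/\kappa)-o(1)\le\rho(d,k)\le\min\{1-1/\kappa,\ 7/8\}+o(1).$$

*Proof.* The upper bounds follow from Theorem 3. For $\kappa\ge1$, the lower bound is Theorem 2. For $\kappa<1$, apply Theorem 1 with $\tau=e^{-k/d}(\ln(3d))^C=d^{-\kappa+o(1)}$. ∎

## 6. Closing Remarks and Conclusion

**Closing Remarks.** Offline rounding guarantees are often stated for $(\mathbb E\det M(S))^{1/d}$ and then derandomized. Online, that criterion is strictly weaker than expected efficiency. Theorem 1 with $\tau=1/2$ makes it $\Omega(w^*)$ with a budget of order $d\ln\ln(3d)$. At that budget, Theorem 3 shows that the worst-case expected efficiency vanishes as $d\to\infty$.

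The instances in Section 5 contain vectors of very different lengths. They do not rule out smaller budgets for well-conditioned data.

**Conclusion.** Random-order $D$-optimal design has a sharp budget threshold at $d\ln d$. For $k\sim\kappa d\ln d$ with $\kappa>1$, a polynomial-time algorithm is asymptotically within a factor $e^{1/e}<1.45$ of the best online algorithm. We have not determined the exact constant. For $d\to\infty$ and $k/(d\ln d)\to\infty$, it lies between $e^{-1/e}$ and $7/8$. We also do not know whether the term $d\ln\ln(3d)$ in Theorem 1 is necessary.

## Appendix A. Proofs

### A.1. Proof of Lemma 4

A uniformly random $k'$-subset $T$ of $S^*$ contains any fixed $d$-subset with probability
$$\prod_{i=0}^{d-1}\frac{k'-i}{k-i}\ge\Big(\frac{k'}k\Big)^d\frac{d!}{d^d}\ge\Big(\frac{k'}{ek}\Big)^d.$$
By the Cauchy–Binet formula, $\det M(T)$ is the sum of $\det M(B)\ge0$ over the $d$-subsets $B$ of $T$. Hence $\mathbb E\det M(T)\ge(k'/(ek))^d\det M(S^*)$. ∎

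### A.2. Proof of Lemma 5

Work in the span of $U$, which we may assume is nonzero. Since $j$ is not chosen, the greedy procedure makes $r$ choices.

Let $T\subseteq U$ maximize $\ln\det M(T)-|T|$. With respect to $M(T)$, each member of $T$ has leverage at least $1-1/e$, and each vector of $U$ has leverage at most $e-1$. Thus $|T|\le2d$, and the AM–GM inequality gives
$$\ln\det M(\Gamma(U))\le\ln\det M(T)+d\ln(1+2r/d).\tag{13}$$

Let $D$ denote $\ln\det M(T)$ minus the log-determinant of the current greedy set. Let $\sigma_1,\sigma_2,\dots$ be the distances attained while choosing the basis. In the corresponding Gram–Schmidt coordinates, the $i$th coordinate of every vector in $U$ is at most $\sigma_i$ in absolute value. Hadamard's inequality gives $\det M(T)\le\prod_i(2d\sigma_i^2)$. So $D\le d\ln(2d)$ once the basis is complete.

By (2), each further choice has gain at least $D/(2d)$. After $\lceil2d\ln\ln(3d)\rceil$ such choices, $D\le d$, and at least $r/2$ choices remain. Their gains are non-increasing, and by (13) they sum to at most $d+d\ln(1+2r/d)$. The last gain therefore satisfies the stated bound, and it is at least the final gain of $v_j$. ∎

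### A.3. Proof of Lemma 6

Replacing $Y$ by $Y+\eta I$ and letting $\eta\downarrow0$, we may assume $Y\succ0$. After a change of coordinates, $Y=I$ and $X=\operatorname{diag}(x_1,\dots,x_d)$.

Starting from $I+H$, add $(x_i-1)e_ie_i^\top$ for each $i$ with $x_i>1$. The current matrix always dominates $I$, so this step multiplies the determinant by at most $x_i$. The final matrix dominates $X+H$. The claim follows from $\ln x\le x/e$. ∎

### A.4. Proof of Lemma 7

Fix the pattern and the algorithm's random seed. Put $\pi_i=\gamma i/m$ and $\sigma_i=\min\{s,\pi_i\}$. At any point of the stream, define for axis $c$
$$\Phi_c=(1-s)^{N_c}\,(1-f_c)\prod_{l=i+1}^{m_c}(1-\sigma_l/l).$$
Here $i$ is the latest base index seen on the axis, initially $1$, and $N_c$ counts its accepted early records. The number $f_c$ is the conditional probability that the axis is steep and its last record is one of the early records rejected so far.

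We claim that $\Phi_c$ is a supermartingale. Before the first extra, the type of the axis is independent of the history. Also, there is no record after index $i$ with probability $\prod_{l=i+1}^m(1-1/l)=i/m$. Thus $f_c=\chi\pi_i$, where $\chi=1$ if the most recent record was rejected and $\chi=0$ otherwise.

Consider the step from $i-1$ to an early index $i$. If $i$ is a record, all earlier rejections on the axis become harmless. The factor $1-\chi\pi_{i-1}$ is then replaced by $1-s$ on acceptance, or by $1-\pi_i$ on rejection. Both are at most $1-\sigma_i$. If $i$ is not a record, the factor becomes $1-\chi\pi_i$. Its expected new value is therefore at most
$$\frac{1-\sigma_i}i+\Big(1-\frac1i\Big)(1-\chi\pi_i)=1-\frac{\sigma_i}i-\chi\pi_{i-1}\le\Big(1-\frac{\sigma_i}i\Big)(1-\chi\pi_{i-1}).$$
This proves the claim for early steps. After them, $N_c$ is fixed and $f_c$ is a martingale.

The axes remain independent given the history, and each arrival changes only its own factor. Hence $\prod_c\Phi_c$ is a supermartingale. Its final value is $(1-s)^N\mathbf 1_{\mathcal F^c}$, and its initial value is at most $\exp(-\sum_c\sum_{i=2}^{m_c}\sigma_i/i)$. Markov's inequality completes the proof. ∎
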